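# I/O Lower Bounds for All Convolution Algorithms with Bounded Workspace

Claude

*Autonomous unpublished manuscript*

## Abstract

The known I/O lower bounds for a convolution layer concern particular algorithms, such as direct convolution or the Winograd algorithm. This work proves bounds for the layer itself. Let $G$ be the number of products in the direct formula, $R$ the number of windows sharing an input, $S$ the size of the fast memory, and $V$ the workspace allowed in slow memory. We show that every exact real-arithmetic algorithm moves $\Omega(G/\sqrt{R(S+V)})$ words, even if the image and the kernels are preprocessed separately for free. A Winograd dataflow attains this bound, up to the cost of touching each array once, whenever $R\le S$ and $V\le RS$. Without workspace, the minimum over all algorithms for large layers is $(2+o(1))G/\sqrt{RS}$, which is exactly the cost of tiled direct convolution. As a special case we obtain the exact constant in the classical time–space trade-off for matrix multiplication.

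**Keywords:** I/O lower bounds, convolution, Winograd algorithm, workspace, time–space trade-offs.

## 1 Introduction

A convolution layer can be computed directly, by im2col, by Winograd or Fourier transforms, by fast matrix multiplication, or by mixtures of these. Libraries choose among these methods, and data movement is a large part of their cost. The basic question is therefore how much data the *layer* requires to be moved, whichever method is used.

The red-blue pebble game [2] cannot answer this question, because it is played on the graph of one algorithm. Zhang, Xiao and Tan [1] played it on two graphs, those of direct convolution and of a Winograd algorithm, and designed a dataflow for each. Their results contain a coincidence. The Winograd algorithm needs fewer general multiplications, yet at the usual tile sizes both lower bounds and both dataflows have the same order, $G/\sqrt{RS}$.

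The two dataflows also share a feature: neither writes a partial result to slow memory. We show that this feature alone forces the bound, and we determine how the bound falls when workspace is allowed. The contributions are the following.

- **A lower bound for all algorithms.** Put $M=S+V$. Every algorithm needs $\Omega(G/\sqrt{RM}+G/M)$ I/O operations, even with free and unlimited preprocessing of each operand (Theorem 4.5).
- **The exact constant.** When the number of input channels is large compared with $\sqrt M$, every algorithm working from the plain inputs loads at least $(2-o(1))G/\sqrt{RM}$ words (Theorem 4.10). Hence the direct dataflow of [1] is optimal, constant included, among all algorithms without workspace (Theorem 5.1). We also prove versions for thread blocks that accumulate into the output (Theorem 4.6) and for arbitrary word operations over finite fields (Theorem 4.11).
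- **The value of workspace.** For $R\le S$ and $V\le RS$, a Winograd dataflow matches the lower bound up to an absolute constant (Theorem 5.2). In this range, slow workspace is as useful as fast memory of the same size.

All results concern exact deterministic algorithms. Some restriction on workspace is necessary, because Strassen's algorithm beats $G/\sqrt{RS}$ on large layers.

## 2 Background

### 2.1 Memory Model

Write $X$ for the image, $Y$ for the kernels, and use the same letters for their sets of variables.

**Definition 2.1.** An *$M$-word program* has $M$ real registers, initially zero. It is a finite tree of the following steps.

- (Load) Copy an input variable into a register.
- (Compute) Apply to the vector of registers any map that is twice continuously differentiable ($C^2$) on an open domain.
- (Branch) Choose the next step according to the sign of a register.
- (Store) Copy a register to an output. Each output is stored once, with its correct value, and is never loaded.

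In a program *with free preprocessing*, a load may return any $C^2$ function of $X$ alone or of $Y$ alone.

Computation is free, and no dependency graph is prescribed. We write $T$ for the number of loads and $Q$ for the number of loads and stores, both in the worst case.

Consider an algorithm with $S$ words of fast memory. It has *workspace* $V$ if slow memory never holds more than $V$ computed words that will be used again. Words kept temporarily in the output array count toward $V$. Such an algorithm is an $(S+V)$-word program. Our lower bounds do not charge for traffic to the workspace, while our upper bounds do. Let $Q^*(S,V)$ be the minimum total traffic of any such algorithm.

### 2.2 Direct Convolution

The layer has $C$ input channels, $K$ output channels, $H_{ker}\times W_{ker}$ kernels, stride $\mu$, and output images of size $H_{out}\times W_{out}$. We assume $\mu\le H_{ker}\le\mu H_{out}$, and the same for widths. Input variables that no window touches are deleted.

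A *position* $p=(b,i_1,i_2)$ names an image of the batch and an output pixel. There are $N$ positions. A *reduction index* $s=(u_1,u_2,c)$ names a kernel offset and an input channel. Put
$$x(p,s)=X[b,\mu i_1+u_1,\mu i_2+u_2,c],\qquad y(k,s)=Y[k,u_1,u_2,c].$$
The output $o=(p,k)$ is $\sum_s x(p,s)\,y(k,s)$, and each pair $(o,s)$ is a *term*. We use the parameters
$$m=NK,\qquad n=H_{ker}W_{ker}C,\qquad G=mn,\qquad R=\lceil H_{ker}/\mu\rceil\,\lceil W_{ker}/\mu\rceil .$$
An image variable equals $x(p,s)$ for at most $R$ pairs $(p,s)$. Matrix multiplication is the case of $1\times1$ kernels.

### 2.3 Winograd Algorithm

We need one standard fact [6]. Let $\alpha=(2\rho_1-1)(2\rho_2-1)$. There are linear maps taking a $(2\rho_1-1)\times(2\rho_2-1)$ image patch and a $\rho_1\times\rho_2$ kernel to two vectors of length $\alpha$. A third linear map takes the entrywise product of these vectors to the $\rho_1\times\rho_2$ outputs of the stride-one convolution.

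## 3 Motivation

### 3.1 Challenges for Building I/O Lower Bounds

A pebbling proof bounds the number of terms computed in a short part of a schedule. A general algorithm may never compute a term. It multiplies linear combinations, and the unwanted products cancel later.

One could instead embed a matrix product in the layer and apply a classical time–space trade-off [11, 13]. Keeping only disjoint windows gives $\Omega(G/(R\sqrt M))$. This loses a factor $\sqrt R$, which is the whole gain that transforms might offer.

The exact constant raises a further difficulty. The classical arguments only ask whether an input is loaded at some time in a long interval. To obtain the constant 2, we show that the two operands of almost every term are loaded at nearly the same time.

### 3.2 Challenges for Optimal Implementations

The pebbling bound $\Omega(G/\sqrt{RS})$ for direct convolution allows unlimited slow memory [1, 3]. No ordering of the direct formula can therefore reach $G/\sqrt{R(S+V)}$ when $V\gg S$. A matching dataflow has to change the algorithm.

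### 3.3 Basic Idea

We follow the mixed second derivative of each register with respect to $X$ and $Y$. At any moment these derivatives span at most $M$ dimensions. Thus, among the outputs stored in an interval, all but $M$ independent combinations are built from scratch in that interval. An ordering of the variables converts this linear statement into a statement about actual terms. Separating the channels then shows that combinations of inputs retained in the registers account for few of those terms.

## 4 Lower Bound Theory

### 4.1 General Tools

For $A\subseteq X$ and $B\subseteq Y$, let
$$U_s(A,B)=\{(p,k): x(p,s)\in A,\ y(k,s)\in B\}.$$
The first lemma is a form of the usual Loomis–Whitney count [3, 7].

**Lemma 4.1.** For every $z\ge0$,
$$\sum_s\min\{z,|U_s(A,B)|\}\le \tfrac12\sqrt{Rz}\,(|A|+|B|).$$

*Proof.* Let $a_s$ count the positions with $x(p,s)\in A$, and let $b_s$ count the channels with $y(k,s)\in B$. Then $|U_s|=a_sb_s$, $\sum_s a_s\le R|A|$ and $\sum_s b_s=|B|$. Each minimum is at most $\sqrt{za_sb_s}$. By Cauchy–Schwarz the sum is at most $\sqrt{Rz|A||B|}$. ∎

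Every program follows a single path on some nonempty open set of inputs. Indeed, at each branch the tested register either vanishes on the current open set or has a constant nonzero sign on a smaller one. Fix such a path and a point of its open set. For a value $v$ on the path, take the following derivatives at that point:
$$a(v)=\nabla_Xv\in\mathbb R^X,\qquad b(v)=\nabla_Yv\in\mathbb R^Y,\qquad h(v)=\nabla_X\nabla_Yv\in\mathbb R^X\otimes\mathbb R^Y .$$
We identify variables with basis vectors. The output $o=(p,k)$ then has mixed derivative
$$f_o=\sum_s x(p,s)\otimes y(k,s).$$
For $\lambda\in\mathbb R^N\otimes\mathbb R^K$ put $f_\lambda=\sum_o\lambda_of_o$.

A *segment* is a consecutive part of the path. Let $\mathcal H$ be the span of $h(v)$ over the registers at its start. Let $\mathcal A$ and $\mathcal B$ be the spans of $a(v)$ and of $b(v)$, taken over these registers and the values loaded in the segment.

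**Lemma 4.2.** Every value $v$ in a segment satisfies $h(v)\in\mathcal H+\mathcal A\otimes\mathcal B$. If the segment has $T'$ loads, then $\dim\mathcal A+\dim\mathcal B\le T'+2M$. For an initial segment, $\mathcal H=0$ and the term $2M$ can be dropped. All of this holds with free preprocessing.

*Proof.* Locally $v=F(v_1,v_2,\dots)$, where $F$ is $C^2$ and the $v_i$ are the starting registers and the loaded values. The chain rule gives
$$h(v)=\sum_i\partial_iF\;h(v_i)+\sum_{i,j}\partial_i\partial_jF\;a(v_i)\otimes b(v_j).$$
A loaded value has $h=0$, and at most one of its two gradients is nonzero. The initial registers are constant. ∎

Next we order the variables. Choose reals $\theta_0,\dots,\theta_4$ that are linearly independent over $\mathbb Q$, and define
$$\begin{aligned}
w(X[b,a_1,a_2,c])&=\theta_0b+\theta_1a_1+\theta_2a_2+\theta_3c,\\
w(Y[k,u_1,u_2,c])&=\theta_4k-\theta_1u_1-\theta_2u_2-\theta_3c,\\
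w((b,i_1,i_2),k)&=\theta_0b+\mu\theta_1i_1+\mu\theta_2i_2+\theta_4k .
\end{aligned}$$
The weight is injective on each of the three arrays, and every term satisfies
$$w(x(p,s))+w(y(k,s))=w(p,k).\tag{1}$$
The *leader* of a nonzero vector is its nonzero coordinate of largest weight. For a subspace $\mathcal A$, let $\operatorname{in}\mathcal A$ be its set of leaders. Gaussian elimination gives $|\operatorname{in}\mathcal A|=\dim\mathcal A$.

**Lemma 4.3.** Let $\mathcal A,\mathcal B$ be any subspaces, and suppose $f_\lambda\in\mathcal A\otimes\mathbb R^Y+\mathbb R^X\otimes\mathcal B$. If $\lambda$ has leader $o=(p,k)$, then for every $s$ we have $x(p,s)\in\operatorname{in}\mathcal A$ or $y(k,s)\in\operatorname{in}\mathcal B$.

*Proof.* Suppose both fail for $x=x(p,s)$ and $y=y(k,s)$. Then $x$ is outside the span of $\mathcal A$ and the variables lighter than $x$. Choose a functional $\xi$ that vanishes on this span and has $\xi(x)=1$. Choose $\eta$ in the same way for $y$ and $\mathcal B$. The hypothesis gives $(\xi\otimes\eta)(f_\lambda)=0$.

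A term with operands $x',y'$ and output $o'$ contributes to this value only if $w(x')\ge w(x)$, $w(y')\ge w(y)$ and $w(o')\le w(o)$. By (1), all three are then equalities. So the value is $\lambda_o\ne0$, a contradiction. ∎

For $g\in\mathbb R^X\otimes\mathbb R^Y$, let $\phi_s(g)$ be the $N\times K$ matrix whose $(p,k)$ entry is the coefficient of $x(p,s)\otimes y(k,s)$ in $g$. Then
$$\phi_s(f_\lambda)=\lambda\quad\text{for every }s.\tag{2}$$
Call $g$ *channel-diagonal* if it only pairs variables of the same input channel. Every $f_\lambda$ is channel-diagonal.

**Lemma 4.4.** For any subspaces $\mathcal A,\mathcal B$ there are subspaces $\mathcal P_s\subseteq\mathbb R^N$ and $\mathcal K_s\subseteq\mathbb R^K$ with
$$\sum_s\dim\mathcal P_s\le\frac nC\dim\mathcal A,\qquad\sum_s\dim\mathcal K_s\le\frac nC\dim\mathcal B,$$
such that every channel-diagonal $g\in\mathcal A\otimes\mathbb R^Y+\mathbb R^X\otimes\mathcal B$ satisfies $\phi_s(g)\in\mathcal P_s\otimes\mathbb R^K+\mathbb R^N\otimes\mathcal K_s$.

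*Proof.* Take the vectors of $\mathcal A$ supported on channels $\le c$, and let $\mathcal A_c$ be their projection to channel $c$. Define $\mathcal B_c$ in the same way from the vectors of $\mathcal B$ supported on channels $\ge c$. Then $\sum_c\dim\mathcal A_c=\dim\mathcal A$, and likewise for $\mathcal B$.

A functional on channel $c$ that kills $\mathcal A_c$ extends to a functional $\xi$ that kills $\mathcal A$ and all channels below $c$. A functional that kills $\mathcal B_c$ extends to an $\eta$ that kills $\mathcal B$ and all channels above $c$. Writing $g_c$ for the channel-$c$ block of $g$, we get $0=(\xi\otimes\eta)(g)=(\xi\otimes\eta)(g_c)$. Hence $g_c\in\mathcal A_c\otimes\mathbb R^Y+\mathbb R^X\otimes\mathcal B_c$.

For each of the $n/C$ indices $s$ of channel $c$, let $\mathcal P_s$ be the restriction of $\mathcal A_c$ to the coordinates $x(\cdot,s)$. Let $\mathcal K_s$ be the restriction of $\mathcal B_c$ to the coordinates $y(\cdot,s)$. The claim follows from $\phi_s(g)=\phi_s(g_c)$. ∎

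### 4.2 I/O Lower Bounds with Free Preprocessing

**Theorem 4.5.** Every $M$-word program for the layer, even with free preprocessing, satisfies
$$Q\ge(m-2M)\,n\,\max\Big\{\frac1M,\frac1{\sqrt{RM}}\Big\}\tag{3}$$
and
$$Q\ge\max\Big\{|X|+|Y|+m,\ \frac G{2M},\ \frac G{2\sqrt{RM}}\Big\}.\tag{4}$$

*Proof.* Take $\lfloor m/2M\rfloor$ disjoint segments with $2M$ stores each, and consider one of them. By Lemma 4.2, the $f_o$ of its outputs span at most $M$ dimensions modulo $\mathcal A\otimes\mathcal B$. So the space of $\lambda$ with $f_\lambda\in\mathcal A\otimes\mathcal B$ has at least $M$ leaders.

Apply Lemma 4.3 to the pairs $(\mathcal A,0)$ and $(0,\mathcal B)$. Each of these leaders lies in $U_s(\operatorname{in}\mathcal A,\operatorname{in}\mathcal B)$ for every $s$. Lemma 4.1 with $z=M$ now gives
$$\dim\mathcal A+\dim\mathcal B\ge2n\sqrt{M/R}.$$
A single leader already involves $n$ distinct variables of each operand, so the same sum is at least $2n$. By Lemma 4.2 the sum is at most the number of loads and stores in the segment. Adding over the segments proves (3).

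Applied to the whole path, the argument shows that $\operatorname{in}\mathcal A=X$ and $\operatorname{in}\mathcal B=Y$. Thus $T\ge|X|+|Y|$, which gives the first entry of (4). If $m\ge4M$, the other two follow from (3). Lemma 4.1 with $z=m$ gives
$$G\le\tfrac12\sqrt{Rm}\,(|X|+|Y|).\tag{5}$$
If $m<4M$, the other two entries follow from (5) and from $G/2M<2n\le|X|+|Y|$. ∎

The theorem covers im2col buffers, pretransformed kernels, pretransformed images, and the operand sums of Strassen-like methods. None of these is charged as workspace.

### 4.3 I/O Lower Bounds for Independent Thread Blocks

The next result makes the work on the output side free instead. It covers split reductions, atomic additions to the output, and a separate inverse transform.

**Theorem 4.6.** Suppose an algorithm consists of blocks. Each block starts with zero registers, loads plain input variables, and writes at most $M$ words. If the outputs are fixed linear combinations of the written words, then
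$$T\ge 2G/\sqrt{RM}.$$

*Proof.* Let block $j$ load the sets $A_j\subseteq X$ and $B_j\subseteq Y$. If it writes $v$, then $\phi_s(h(v))$ is supported on $U_s(A_j,B_j)$ by Lemma 4.2. By (2), these matrices, taken over all written words, span $\mathbb R^N\otimes\mathbb R^K$. Hence
$$m\le\sum_j\min\{M,|U_s(A_j,B_j)|\}.$$
Sum over $s$ and apply Lemma 4.1. ∎

### 4.4 The Exact Constant for Arbitrary Programs

A general program never empties its registers. It can overlap the computation of many outputs, and it can carry combinations of inputs forward indefinitely. We show that neither device changes the leading term. Loads in this subsection return plain variables.

Fix an integer $t\ge1$ and assume $t\le M\le m$. Put $\sigma=\lceil M/t\rceil$ and $L=t^2$. End the path at its last store, and cut it after every $\sigma$-th store. This gives segments $1,\dots,\nu$, with
$$\sigma\le 2M/t,\qquad \nu\le 2m/\sigma\le2tm/M.\tag{6}$$

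Segment $j$ loads the sets $A_j,B_j$ and has the spaces $\mathcal H_j,\mathcal A_j,\mathcal B_j$ of Lemma 4.2. We can write
$$\mathcal A_j=\operatorname{span}A_j+\mathcal A_j',\qquad \mathcal B_j=\operatorname{span}B_j+\mathcal B_j',\qquad \dim\mathcal A'_j,\ \dim\mathcal B'_j\le M.$$
A term $(o,s)$ *meets* in segment $j$ if $o\in U_s(A_j,B_j)$, that is, if both its operands are loaded there.

For an interval $I$ of segments, let $T_I$ be its number of loads, and put
$$\mathcal E_I=\sum_{j\in I}\mathcal A_j\otimes\mathcal B_j,\qquad\Lambda_I=\{\lambda:f_\lambda\in\mathcal E_I\}.$$
Restrict $\Lambda_I$ to the outputs $o$ for which $(o,s)$ meets nowhere in $I$. Let $d(I,s)$ be the dimension of this restriction.

**Lemma 4.7.** If $|I|\le L$, then
$$\sum_s d(I,s)\le 2^LL\,\frac{nM}{C^2}\,(T_I+LM).$$

*Proof.* Put $D=(T_I+LM)/C$. Apply Lemma 4.4 to the pair $(\sum_{j\in I}\mathcal A_j,\,0)$, and let $\mathcal P$ be the smallest of the spaces $\mathcal P_s$. Then $\dim\mathcal P\le D$, and (2) gives $\Lambda_I\subseteq\mathcal P\otimes\mathbb R^K$. The same argument applies to the kernels. Therefore
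$$\Lambda_I\subseteq\mathcal P\otimes\mathcal K,\qquad\dim\mathcal P,\ \dim\mathcal K\le D.$$

Fix a subset $J\subseteq I$. Let $\pi$ set to zero the image coordinates in $\bigcup_{j\in J}A_j$ and the kernel coordinates in $\bigcup_{j\in I\setminus J}B_j$. Then
$$\pi\mathcal E_I\subseteq\Big(\sum_{j\in J}\pi\mathcal A'_j\Big)\otimes\mathbb R^Y+\mathbb R^X\otimes\Big(\sum_{j\in I\setminus J}\pi\mathcal B'_j\Big).$$
The two bracketed spaces have total dimension at most $LM$. Applying Lemma 4.4 to them gives new spaces $\mathcal P_s,\mathcal K_s$ with $\sum_s(\dim\mathcal P_s+\dim\mathcal K_s)\le nLM/C$.

Let $\lambda\in\Lambda_I$. The matrix $\phi_s(\pi f_\lambda)$ is $\lambda$ with certain rows and columns set to zero, and these depend only on $J$ and $s$. It lies in $\mathcal P'\otimes\mathcal K'$, where $\mathcal P',\mathcal K'$ are $\mathcal P,\mathcal K$ with the same coordinates set to zero. Since $\pi f_\lambda$ is channel-diagonal, the matrix also lies in $\mathcal P_s\otimes\mathbb R^K+\mathbb R^N\otimes\mathcal K_s$. The intersection of these two spaces is
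$$(\mathcal P'\cap\mathcal P_s)\otimes\mathcal K'+\mathcal P'\otimes(\mathcal K'\cap\mathcal K_s).$$
Its dimension is at most $D(\dim\mathcal P_s+\dim\mathcal K_s)$, and the sum of this bound over $s$ is at most $DnLM/C$.

Finally, let $o=(p,k)$ and suppose $(o,s)$ meets nowhere in $I$. For $J=\{j\in I:y(k,s)\in B_j\}$, neither operand is set to zero, so the entry $\lambda_o$ survives. Thus the restriction defining $d(I,s)$ is a linear function of the matrices $\phi_s(\pi f_\lambda)$ for the at most $2^L$ choices of $J$. Adding their dimension bounds proves the lemma. ∎

Let $j(o)$ be the segment that stores $o$. Let $\beta(o,s)$ be the last segment $j\le j(o)$ in which $(o,s)$ meets, or $-\infty$ if there is none. For $1\le i\le\nu$, define the *pending set*
$$\Pi_{i,s}=\{o:\ \beta(o,s)<i\le j(o)<i+L\}.$$
These outputs are stored soon after segment $i$ begins, although their $s$-th terms do not meet again first. A direct convolution would need a register for each of them. The next lemma shows that almost the same holds for every program. Put $M_1=0$ and $M_i=M$ for $i>1$.

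**Lemma 4.8.** We have $|\Pi_{i,s}|\le M_i+e_{i,s}$, where
$$e_{i,s}=\sum_{j=i}^{\min\{\nu,\,i+L-1\}}d([i,j],s).$$

*Proof.* Let $o\in\Pi_{i,s}$. Applying Lemma 4.2 to the segments $i,\dots,j(o)$ in turn gives some $g_o\in\mathcal H_i$ with $f_o-g_o\in\mathcal E_{[i,j(o)]}$. Let $\mathcal Z$ be the space of vectors $\lambda$ supported on $\Pi_{i,s}$ with $\sum_o\lambda_og_o=0$. Then $\dim\mathcal Z\ge|\Pi_{i,s}|-M_i$.

Let $\mathcal Z_j\subseteq\mathcal Z$ consist of the vectors supported on outputs with $j(o)\le j$. Then $\mathcal Z_{i-1}=0$ and $\mathcal Z_j\subseteq\Lambda_{[i,j]}$. Restrict $\mathcal Z_j$ to the outputs of $\Pi_{i,s}$ stored in segment $j$. This restriction has kernel $\mathcal Z_{j-1}$. The $s$-th terms of those outputs meet nowhere in $[i,j]$, so $\dim\mathcal Z_j-\dim\mathcal Z_{j-1}\le d([i,j],s)$. Sum over $j$. ∎

The remaining step is purely combinatorial.

**Lemma 4.9.** Let $e_{i,s}\ge0$ be any numbers with $|\Pi_{i,s}|\le M_i+e_{i,s}$, and let $E$ be their sum. Then
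$$\Big(1-\frac2t\Big)G\le\Big(1+\frac1t\Big)\frac T2\sqrt{RM}+3E.$$

*Proof.* Divide the $G$ terms into three classes.

*Class 1: $j(o)-\beta(o,s)\le L$.* Fix $s$ and $\beta(o,s)=j$. Then $o\in U_s(A_j,B_j)$, and $o$ is either stored in segment $j$ or lies in $\Pi_{j+1,s}$. So there are at most $\min\{M+\sigma,|U_s(A_j,B_j)|\}+e_{j+1,s}$ such outputs, where $e_{\nu+1,s}=0$. By Lemma 4.1 the class has at most $\frac T2\sqrt{R(M+\sigma)}+E$ terms. By (6), $\sqrt{M+\sigma}\le(1+1/t)\sqrt M$.

*Class 2: $j(o)-\beta(o,s)>L$ and $j(o)\ge L$.* Here $o\in\Pi_{i,s}$ for $L$ values of $i$. The class has at most $(\nu nM+E)/L\le 2G/t+E$ terms.

*Class 3: $j(o)-\beta(o,s)>L$ and $j(o)<L$.* Here $\beta(o,s)=-\infty$ and $o\in\Pi_{1,s}$. The class has at most $E$ terms. ∎

**Theorem 4.10.** Let $t\ge1$ be an integer. Suppose that $M\ge t$ and
$$C\ge3t^72^{t^2}H_{ker}W_{ker}\sqrt{M/R}.$$
Then every $M$-word program for the layer satisfies
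$$T\ge\Big(2-\frac{12}t\Big)\frac G{\sqrt{RM}}.\tag{7}$$

*Proof.* If $m<M$, then (7) follows from $T\ge|X|+|Y|$ and (5). Assume $m\ge M$.

There are at most $L\nu$ intervals of length at most $L$, and each segment lies in at most $L^2$ of them. By Lemma 4.7, the numbers of Lemma 4.8 satisfy
$$E\le2^LL^3\,\frac{nM}{C^2}\,(T+\nu M).$$
Put $\tau=H_{ker}W_{ker}\sqrt{M/R}\,/\,C$. The hypothesis says $\tau\le1/(3t\,2^LL^3)$. Also $nM/C^2=\tau\sqrt{RM}$, and $M/C^2\le\tau^2$ because $H_{ker}W_{ker}\ge R$. With (6) we get
$$3E\le3\cdot2^LL^3\big(\tau T\sqrt{RM}+2t\tau^2G\big)\le\frac{T\sqrt{RM}+G}t.$$
Lemma 4.9 now gives $(1-3/t)G\le(1+3/t)\frac T2\sqrt{RM}$, which implies (7). ∎

For a fixed kernel size, the constant tends to 2 whenever $M\to\infty$ and $C/\sqrt M\to\infty$. The convergence proved here is slow. At practical sizes the useful statements are (3), whose constant is 1, and Theorem 4.6.

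### 4.5 I/O Lower Bounds for Arbitrary Word Operations

Smoothness is not essential when there are more channels. Let the inputs, outputs and registers lie in a finite field $\mathbb F_q$. Allow a compute step to be *any* map $\mathbb F_q^M\to\mathbb F_q^M$, and require the sequence of load and store addresses to be independent of the data.

**Theorem 4.11.** In this model, (7) holds whenever $M\ge t$ and $C\ge48t^52^{t^2}M$.

*Proof.* Every variable must be loaded, so (5) again settles the case $m<M$. Otherwise use the segments and pending sets of Section 4.4. Put $r=2(L+1)M+4\le8LM$. Call $o$ *heavy at $i$* if $o\in\Pi_{i,s}$ for more than $2^Lrn/C$ indices $s$. We claim that at most $M_i$ outputs are heavy at $i$.

Suppose instead that $U$ is a set of $M_i+1$ such outputs. Take a uniformly random input. Start the program at segment $i$, with the register contents that are most likely there. Let $v_o$ be the value it stores for $o$, and let $\chi$ be a nontrivial additive character. All outputs in $U$ are correct with probability at least $q^{-M_i}$. This probability equals
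$$q^{-|U|}\sum_{\lambda\in\mathbb F_q^U}\mathbb E\,\chi\Big(f_\lambda(X,Y)-\sum_o\lambda_ov_o\Big).\tag{8}$$

Fix $\lambda\ne0$. Let $o=(p,k)$ be the last stored output in its support, and put $I=[i,j(o)]$. More than $2^Lr$ channels contain an index $s$ such that $(o,s)$ meets nowhere in $I$. Choose one such index in each of these channels. At least $r$ of them have the same set $J=\{j\in I:y(k,s)\in B_j\}$.

Fix the values of the variables in $\bigcup_{j\in J}A_j$ and in $\bigcup_{j\in I\setminus J}B_j$. Let $\xi$ and $\eta$ be the remaining image and kernel variables. The bilinear part of $f_\lambda$ in $(\xi,\eta)$ has a block-diagonal matrix $F$ with at least $r$ nonzero blocks. So $F$ has rank at least $r$.

Split the expectation according to the register contents at the boundaries inside $I$. There are at most $q^{LM}$ cases. In each case, a segment contributes one factor: the indicator that it reaches its prescribed final contents, times the character of its stores. For $j\in J$ this factor depends only on $\eta$, and for $j\notin J$ it depends only on $\xi$. Each case therefore contributes
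$$\mathbb E\big[g_1(\xi)\,g_2(\eta)\,\chi(\xi^{\mathsf T}F\eta)\big],\qquad |g_1|,|g_2|\le1 .$$
By Cauchy–Schwarz, its squared modulus is at most $\Pr[F(\eta-\eta')=0]\le q^{-r}$, where $\eta'$ is an independent copy of $\eta$.

Hence (8) is at most $q^{-M_i-1}+q^{LM-r/2}=q^{-M_i-1}+q^{-M-2}$, which is less than $q^{-M_i}$. This contradiction proves the claim.

Now let $e_{i,s}$ count the outputs of $\Pi_{i,s}$ that are not heavy at $i$. At most $L\sigma$ outputs are stored in $L$ segments, so
$$E\le\nu L\sigma\cdot2^Lrn/C\le16L^22^LMG/C\le G/(3t).$$
Lemma 4.9 gives (7). ∎

## 5 I/O-Optimal Strategies

### 5.1 Dataflow without Workspace

Here the optimal dataflow is already known [1, 4]. What is new is the class of algorithms it is compared with.

**Theorem 5.1.** Fix the kernel size and a stride dividing $H_{ker}$ and $W_{ker}$. Let $S\to\infty$ with $C,K\gg\sqrt S$, with $H_{out},W_{out}\gg S^{1/4}$, and with $V=o(S)$. Then
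$$Q^*(S,V)=(2+o(1))\,\frac G{\sqrt{RS}}.$$

*Proof.* The lower bound is Theorem 4.10.

For the upper bound, keep an $x\times x\times z$ block of outputs in fast memory, with $x^2\sim\sqrt{RS}$ and $z\sim\sqrt{S/R}$. This is the optimality condition $x^2=Rz$ of [1]. Round down so that enough words, $O(\sqrt S)$ in all, remain for one channel of the operands. Process the channels in turn. Since $H_{ker}W_{ker}=\mu^2R$, each channel loads
$$(\mu(x-1)+H_{ker})(\mu(x-1)+W_{ker})+zH_{ker}W_{ker}\sim2\mu^2\sqrt{RS}$$
words. There are $(1+o(1))m/S$ blocks, which gives $(2+o(1))G/\sqrt{RS}$ loads. The $m$ stores are of lower order. ∎

Square tiling gives the same upper bound for matrix multiplication. So multiplying two $d\times d$ real matrices in $S$ words of memory takes exactly
$$(2+o(1))\,d^3/\sqrt S$$
loads for $1\ll S\ll d^2$. By Theorem 4.11, the same holds over every finite field, with arbitrary word operations and data-independent addresses, for $1\ll S\ll d$.

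### 5.2 Dataflow with Workspace

A Winograd transform splits one large block of outputs into independent smaller matrix products. Only one of them has to be in fast memory at a time.

**Theorem 5.2.** Let $S$ exceed a suitable absolute constant, and put $M=S+V$. Suppose either that $V\le S$, or that $R\le S$ and $V\le RS$. Then every layer satisfies
$$Q^*(S,V)=\Theta\Big(|X|+|Y|+m+\frac GM+\frac G{\sqrt{RM}}\Big),$$
with absolute constants. The same holds with free preprocessing.

*Proof.* The lower bound is (4).

*Reduction to matrix products.* Split rows and columns by their residues modulo $\mu$, padding with zeros. This gives a stride-one layer with $\mu^2C$ channels and $r_1\times r_2$ kernels. Here $r_1r_2=R$, $r_1\le H_{out}$, $r_2\le W_{out}$, and $n\le\mu^2CR\le4n$. Put
$$\rho_1=\min\{r_1,\lfloor S/24\rfloor\},\qquad\rho_2=\min\{r_2,\lfloor S/(24\rho_1)\rfloor\},\qquad\rho=\rho_1\rho_2 .$$
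Then $\rho\le S/24$ and $\rho=\Theta(\min\{R,S\})$.

Cut the output images into $N'=O(N/\rho)$ tiles of size $\rho_1\times\rho_2$. Cut each kernel, across all its channels, into $n'=O(n/\rho)$ pieces of the same size. By Section 2.3, the layer becomes $\alpha\le4\rho$ independent products of an $N'\times n'$ matrix with an $n'\times K$ matrix.

*Schedule.* Put $\ell=\lfloor\sqrt{M/(24\rho)}\rfloor\ge1$. Either hypothesis gives $\ell^2=O(S)$. Block the three dimensions with sizes
$$\ell_1=\min\{\ell,N'\},\qquad \ell_2=\min\{\ell,n'\},\qquad \ell_3=\min\{\ell,K\}.$$
One block of each matrix, for all $\alpha$ products, takes at most $12\rho\ell^2\le M/2$ words. Keep these blocks in the workspace together with half of the fast memory. Use the other half for computation.

For each output block, run through the reduction blocks and do the following.

1. Load the required patches and kernel pieces one at a time, transform them, and save the results.
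2. Perform the $\alpha$ block products one at a time, adding them to the accumulators.

After the last reduction block, apply the inverse transforms and store the outputs.

*Cost.* Each transform fits in fast memory. Since $\ell^2=O(S)$, each block product splits into $O(1)$ parts that fit. One reduction step therefore costs $O(\rho(\ell_1\ell_2+\ell_2\ell_3+\ell_1\ell_3))$ transfers. The total is
$$O\Big(\rho N'n'K\Big(\frac1{N'}+\frac1{n'}+\frac1K+\frac1\ell\Big)\Big)=O\Big(|Y|+m+\frac{Nn}\rho+\frac G{\sqrt{\rho M}}\Big).$$
If $R\le S$, then $\rho=\Theta(R)$ and $Nn/R\le N\mu^2C\le|X|$. If $R>S$, then $\rho=\Theta(M)$ and the last two terms are $O(G/M)$. ∎

Beyond $V=RS$ the problem runs into the exponent $\omega$ of matrix multiplication. Let $R\le S$ and take a layer with $N',n',K\ge\ell$. A recursive algorithm of any exponent $\omega_0>\omega$ performs a block product with $O(\ell^2(\ell^2/S)^{\omega_0/2-1})$ transfers and $O(\ell^2)$ extra words [9]. After reducing $\ell$ by a constant factor, the dataflow is within $O((M/RS)^{\omega_0/2-1})$ of (4). Improving (4) by a fixed power of $M/RS$ would therefore prove $\omega>2$.

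## 6 Consequences for Auto-Tuning

**Choice of algorithm.** Suppose $N_p$ processors have $S/N_p$ words each and exchange no data. Running them one after another gives an $S/N_p$-word program. In the regime of Theorem 5.1, the traffic $2G/\sqrt{RS/N_p}$ obtained in [1] is thus optimal among all such kernels. A search over algebraic variants can save arithmetic, but cannot lower this leading term.

**Choice of workspace.** Let $R\le S$, and suppose the last term of Theorem 5.2 dominates. To reduce the order of the traffic by a factor $\gamma\le\sqrt R$, total memory $\Theta(\gamma^2S)$ is necessary and sufficient. Only $S$ words of it need to be fast.

**Fused activations.** Theorems 4.5 and 4.10 also hold when an activation is applied before each store, provided it is a $C^2$ diffeomorphism on some interval. ReLU and GELU qualify. Choose the open set of Section 4.1 so that all preactivations lie in that interval. Then invert the activation before each store and reapply it afterwards.

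## 7 Related Work

Hong and Kung [2] introduced the red-blue pebble game. For classical matrix multiplication, Irony, Toledo and Tiskin [7] gave the geometric proof, and the constant 2 appears in Smith et al. [8]. For direct convolution, Demmel and Dinh [3] obtained a tight bound with the same five terms as Theorem 5.2 at $V=0$. Constants and dataflows were studied in [1, 4, 5]. Bounds for fast methods concern a given algorithm or a given family of bilinear algorithms [1, 9, 10]. These results allow unlimited workspace and restrict the algorithm, whereas ours restrict the workspace and leave the algorithm free. Convolution with little or no extra memory is an established practical goal [20, 21].

The closest earlier results for unrestricted algorithms are time–space trade-offs. Grigoriev [11] proved $T^2S=\Omega(d^6)$ for matrix multiplication. Tompa [12] treated single-channel convolution, and Abrahamson [13] treated both problems for branching programs. Cutting a computation according to its outputs comes from this line of work. Abrahamson's model allows data-dependent addressing over finite domains, which Theorem 4.11 does not. Trade-offs between communication and space [14] are related to our model with free preprocessing. To our knowledge, none of these works gives the bound for a multichannel layer, the matching use of workspace, or the exact leading constant.

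Several of our tools have known sources. Abelson [15] used mixed second derivatives to bound communication. Identity (1) says that convolution is a tight tensor in Strassen's sense [16], and Lemma 4.3 follows the leading-term argument of Sawin and Tao [17]. Counting dimensions separately for each reduction index is in the spirit of Nečiporuk [18]. Dividing segments between two operands, and the resulting rank estimate in Theorem 4.11, come from lower bounds for read-$k$ branching programs [19]. The exact constant comes from combining these tools with channel separation and the pending sets.

## 8 Conclusion

We have determined the I/O complexity of a convolution layer over all exact real-arithmetic algorithms in two regimes. Without workspace, direct convolution is optimal for large layers, including its leading constant. For $R\le S$ and workspace up to $RS$, a Winograd dataflow is optimal up to a constant factor.

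Two questions remain open. With free preprocessing, the leading constant is only known to lie between 1 and 2. We also do not know whether Theorem 4.6 extends to programs that add repeatedly into a write-only output without ever emptying their registers.

## References

[1] X. Zhang, J. Xiao, G. Tan. I/O lower bounds for auto-tuning of convolutions in CNNs. PPoPP 2021. arXiv:2012.15667.

[2] J.-W. Hong, H. T. Kung. I/O complexity: the red-blue pebble game. STOC 1981.

[3] J. Demmel, G. Dinh. Communication-optimal convolutional neural nets. arXiv:1802.06905.

[4] X. Chen, Y. Han, Y. Wang. Communication lower bound in convolution accelerators. HPCA 2020.

[5] A. Chen, J. Demmel, G. Dinh, M. Haberle, O. Holtz. Communication bounds for convolutional neural networks. PASC 2022.

[6] A. Lavin, S. Gray. Fast algorithms for convolutional neural networks. CVPR 2016.

[7] D. Irony, S. Toledo, A. Tiskin. Communication lower bounds for distributed-memory matrix multiplication. J. Parallel Distrib. Comput. 64, 2004.

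[8] T. M. Smith, B. Lowery, J. Langou, R. A. van de Geijn. A tight I/O lower bound for matrix multiplication. arXiv:1702.02017.

[9] G. Ballard, J. Demmel, O. Holtz, O. Schwartz. Graph expansion and communication costs of fast matrix multiplication. J. ACM 59, 2012.

[10] C. Ju, Y. Zhang, E. Solomonik. Communication lower bounds for nested bilinear algorithms via rank expansion of Kronecker products. arXiv:2107.09834.

[11] D. Yu. Grigoriev. An application of separability and independence notions for proving lower bounds of circuit complexity. Zap. Nauchn. Sem. LOMI 60, 1976.

[12] M. Tompa. Time-space tradeoffs for computing functions, using connectivity properties of their circuits. J. Comput. Syst. Sci. 20, 1980.

[13] K. Abrahamson. Time-space tradeoffs for algebraic problems on general sequential machines. J. Comput. Syst. Sci. 43, 1991.

[14] P. Beame, M. Tompa, P. Yan. Communication-space tradeoffs for unrestricted protocols. SIAM J. Comput. 23, 1994.

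[15] H. Abelson. Lower bounds on information transfer in distributed computations. J. ACM 27, 1980.

[16] V. Strassen. Degeneration and complexity of bilinear maps: some asymptotic spectra. J. Reine Angew. Math. 413, 1991.

[17] W. Sawin, T. Tao. Notes on the "slice rank" of tensors. Blog post, 2016.

[18] È. I. Nečiporuk. A Boolean function. Soviet Math. Dokl. 7, 1966.

[19] A. Borodin, A. Razborov, R. Smolensky. On lower bounds for read-$k$-times branching programs. Comput. Complexity 3, 1993.

[20] J. Zhang, F. Franchetti, T. M. Low. High performance zero-memory overhead direct convolutions. ICML 2018.

[21] O. M. Busoye, T. M. Busoye, E. Eigbe. Right In-Place (RiP) convolution: a simple, general, and near-optimal strategy for memory-efficient CNN inference. arXiv:2610.00586.
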